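\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bfseries On the rate of convergence of attention classifiers learned by gradient descent in polynomial time}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Texts of unbounded length are to be classified. The a posteriori probability is assumed to be the maximum of an unknown smooth score over all tuples of tokens of a fixed size, so the relevant positions change from text to text. It is shown that hard-attention networks of polynomial size, trained by one pass of stochastic gradient steps, attain the minimax rate up to a logarithmic factor. The bounds hold for every distribution of the texts and do not involve their length. For H\"older continuous scores it suffices to run stochastic gradient descent with restarts on the attention weights themselves, without any random guessing. Two lower bounds are also proved. Linear combinations of random networks need exponential width to estimate such a posteriori probabilities at a polynomial rate. And if the attended value is not a monotone function of the score, no polynomial rate can be reached with polynomially many statistical queries.

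\section{Introduction}\label{se1}

\subsection{Scope of this article}
What distinguishes a Transformer from other networks is attention: the input decides which of its tokens are used. A statistical theory of Transformers should therefore explain how gradient descent learns where to attend, with a feasible amount of computation, in long texts whose tokens depend on each other in an unknown way.

Kohler and Krzy\.zak (2023) analyzed approximation, generalization and optimization of a Transformer classifier together. Their result leaves this question open in three respects.
\begin{itemize}
\item The estimate uses more than $e^{\sqrt n}$ networks in parallel, where $n$ is the sample size.
\item It succeeds because some of these networks are good at initialization. The authors call this representation guessing (their Remark 3).
\item The length of the text is fixed, and the good networks attend to positions which do not depend on the input (their Remark 6).
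\end{itemize}
We show that attention which does depend on the input can be learned in polynomial time and at the optimal rate. Our starting point is an unusual feature of their architecture: the selected value is multiplied by the maximal attention score. The maximal score is therefore part of the output, and a maximum gives one-sided information about every term in it. This is enough to control a nonconvex training problem without any assumption on the distribution of the texts.

\subsection{Pattern recognition}
A text is a sequence $x=(x_1,\dots,x_l)$ of tokens $x_j\in[-1,1]^d$, of any length $l\in\N$. The vector $x_j$ may encode a word together with its position and its neighbours. Let $\X$ be the set of all texts, and let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\X\times\{0,1\}$. We write
\[
m(x)=\PROB\{Y=1|X=x\},\qquad L^*=\EXP\min\{m(X),1-m(X)\}
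\]
for the a posteriori probability and the Bayes risk. An estimate $m_n$ of $m$ defines the classifier $\eta_n=1_{\{m_n\ge1/2\}}$, which satisfies
\begin{equation}\label{plug}
\PROB\{\eta_n(X)\ne Y\}-L^*\le2\,\EXP|m_n(X)-m(X)|
\end{equation}
(Theorem 2.2 in Devroye, Gy\"orfi and Lugosi (1996)).

\begin{definition}
Let $C\ge1$ and $p=p'+p''$ with $p'\in\N_0$ and $p''\in(0,1]$. We call $g:\R^K\to\R$ $(p,C)$-smooth if its partial derivatives of orders $0,\dots,p'$ are bounded by $C$ and those of order $p'$ are H\"older continuous with exponent $p''$ and constant $C$.
\end{definition}

Fix $\kappa\in\N$, and let
\[
\Z(x)=\{(x_{j_1},\dots,x_{j_\kappa}):1\le j_1,\dots,j_\kappa\le l\}\subseteq[-1,1]^{\kappa d}
\]
be the set of $\kappa$-tuples of tokens of $x$.

\begin{definition}\label{de2}
Let $\PP$ be a finite list of pairs $(p_r,K_r)\in(0,\infty)\times\N$. We say that $m$ follows a max-attention model of order $\kappa$ with constraint $\PP$ if, for $\PROB_X$-almost all $x$,
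\begin{equation}\label{model}
m(x)=\max_{z\in\Z(x)}g(z),\qquad\mbox{where}\quad g(z)=\max_r g_r(A_rz).
\end{equation}
Here $g_r:\R^{K_r}\to\R$ is $(p_r,C)$-smooth, and the entries of $A_r\in\R^{K_r\times\kappa d}$ are bounded by $C$ in absolute value.
\end{definition}

The first equation in (\ref{model}) can be stated without reference to networks. It says that adding tokens never lowers the probability of class 1, and that every text contains $\kappa$ tokens which alone give the same probability. A typical example is the question whether a document contains a statement of a given kind. The decisive tokens may be arbitrarily far apart, and they are not marked in the data. The second equation allows the score to be an arbitrary smooth function (one term, with $A_1$ the identity), or to be built from a few unknown low-dimensional projections.

\subsection{Learning of attention}
A network of the form $F(x)=\max_{z\in\Z(x)}s(z)$ receives a gradient only through the tuple which attains the maximum, and this may be the wrong tuple. However, whenever $z$ occurs in a text, the label has conditional mean at least $g(z)$, whatever the other tokens are. So a score which lies below $g(z)$ is never pushed down on average. We use this to show that training makes $(m-F)_+$ small. Separately, summing the weight updates shows that $F$ is not too large on average. The identity
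\begin{equation}\label{key}
|F-m|=(F-m)+2(m-F)_+
\end{equation}
combines the two facts. We never need to show that the empirical risk is minimized.

\subsection{Main results}
Our first estimate has polynomially many random attention heads and a trained attention layer over these heads. In a max-attention model it satisfies
\[
\PROB\{\eta_n(X)\ne Y\}-L^*\le c\cdot\max_{(p,K)\in\PP}\left\{\Big(\frac{L^*\log n}{n}\Big)^{\frac{p}{2p+K}}+\Big(\frac{\log n}{n}\Big)^{\frac{p}{p+K}}\right\}
\]
(Theorem \ref{th1}). Up to the logarithm this gives the minimax rate $\max n^{-p/(2p+K)}$, and it improves when the Bayes risk is small. The constant $c$ depends neither on the length of the texts nor on their distribution.

Our second estimate guesses nothing. It is a single head with fewer than $n$ weights, all of which are trained by stochastic gradient descent with a constant step size, in time linear in $n$. For $p\le1$ it attains the rate $(\log n)^2n^{-p/(2p+\kappa d)}$ (Theorem \ref{th2}).

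Theorem \ref{th3} shows that two ingredients of these results are needed. With the linear output layer of Kohler and Krzy\.zak (2023), polynomially many random networks of any architecture estimate $m$ at a logarithmic rate at best. And for a hard-attention head with unrelated score and value, statistical query algorithms with polynomial resources achieve no polynomial rate.

The max-attention model neither contains the hierarchical composition model of Kohler and Krzy\.zak (2023) nor is contained in it. We make no claim about polynomial-time estimation in the latter.

\subsection{Discussion of related results}
Transformers are due to Vaswani et al.\ (2017). Rates of convergence for Transformers fitted by empirical risk minimization appear in Gurevych, Kohler and \c{S}ahin (2022), Takakura and Suzuki (2023) and Lai and Sun (2026). In the second of these papers the important positions depend on the input. Yang, Srebro and Li (2026) show that the VC dimension of hard-attention Transformers grows logarithmically with the length. These papers do not address how the fit is computed.

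Gradient descent is analyzed for token selection problems with Gaussian tokens in Wang et al.\ (2024) and Marion et al.\ (2025), for teacher models in Zhang et al.\ (2026), and through linearization in Arda, Cayci and Eryilmaz (2026). The distribution-free bound of Kohler and Krzy\.zak (2023) has the exponent $\min\{p/(2(2p+K)),1/6\}$ and requires exponential size. We know of no earlier result in which input-dependent attention is trained in polynomial time to a minimax rate for all distributions of the texts.

Models defined by a maximum have a long history. For images they were introduced into nonparametric statistics by Kohler, Krzy\.zak and Walter (2022). Brutzkus and Globerson (2021) analyze gradient descent for max-pooling on orthogonal patterns. In multiple-instance learning, Blum and Kalai (1998) treat independent instances, and Sabato and Tishby (2012) treat dependent ones. The closest algorithmic result is that of Kearns and Schapire (1994). For $\kappa=1$ and a finite vocabulary, (\ref{model}) is a probabilistic decision list with decreasing probabilities, and they learn such lists in polynomial time by a greedy method. Theorem \ref{th4} below gives the error $O(\sqrt{r\log(Vn)/n})$ for lists which use $r$ out of $V$ words. Their method does not cover lists with arbitrary probabilities. The proof of Theorem \ref{th3} b) shows that these cannot be learned with polynomially many statistical queries.

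Several of our tools are borrowed. The output layer of the first estimate is a weighted form of sparsemax (Martins and Astudillo (2016)). Its analysis uses the ideas behind specialist experts (Freund et al.\ (1997)) and defensive forecasting (Vovk, Takemura and Shafer (2005)). The preservation of optimism in Theorem \ref{th2} resembles arguments for Q-learning (Jin et al.\ (2018)). That squared weights turn gradient descent into a multiplicative update is well known (Amid and Warmuth (2020)). The lower bounds use the polynomial arguments of Nisan and Szegedy (1994) and Beigel (1994), together with a random embedding in the spirit of Sherstov (2011). Theorem \ref{th3} a) is a nonparametric counterpart of the lower bound for disjunctions in Klivans and Sherstov (2010). Moment matching is used for a related hardness result on noisy halfspaces in Diakonikolas and Kane (2022).

\subsection{Notation}
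We write $t_+=\max\{t,0\}$, $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. For a vector $u$, the vector of its squared components is $u^2$. The letters $c,c_0,c_1,\dots$ denote positive constants, and $c$ may change from line to line. These constants, and the meaning of ``sufficiently large'', depend only on $d$, $\kappa$, $C$, $\PP$ and the degree $D$ introduced below.

\subsection{Outline}
Section \ref{se2} defines the estimates and Section \ref{se3} states the main results. Section \ref{se4} proves an oracle inequality for maxima of arbitrary networks. The main results are proved in Section \ref{se5}, using four lemmas from the appendix.

\section{Definition of the estimates}\label{se2}

\subsection{Topology of the networks}\label{se2a}
Let $D\in\N$ be even. For polynomials $P_1,\dots,P_{K_n}$ of degree at most $D$ on $\R^{\kappa d}$ we define the heads
\begin{equation}\label{head}
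f_k(x)=\min\Big\{\Big(\max_{z\in\Z(x)}P_k(z)\Big)_+,\,1-\frac1n\Big\}.
\end{equation}
For $\kappa\le2$ the maximum is computed by two attention layers of the type used in Kohler and Krzy\.zak (2023). To see this, encode a token $x_j$ by the vector $\phi(x_j)$ of its monomials of degree at most $D$. Then $P_k(x_i,x_j)=\langle W_k\phi(x_i),\phi(x_j)\rangle$ for a query matrix $W_k$. With all values equal to one, the first layer writes $\max_jP_k(x_i,x_j)$ to position $i$. The second layer uses these numbers as keys and returns their maximum. The number of weights does not depend on $l$. For $\kappa>2$, (\ref{head}) is a hard version of the higher-order attention of Sanford, Hsu and Telgarsky (2023).

The heads are combined by attention over the heads, with positive weights $w=(w_1,\dots,w_{K_n})$. The output $F=F_w(x)$ is the number in $(0,1)$ for which
\begin{equation}\label{out}
\sum_{k=1}^{K_n}a_k(w,x)=1,\qquad\mbox{where}\quad a_k(w,x)=w_k\cdot\frac{(f_k(x)-F)_+}{F(1-F)}.
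\end{equation}
The function $t\mapsto\frac{f-t}{t(1-t)}=\frac ft-\frac{1-f}{1-t}$ is strictly decreasing. So, as $F$ runs from $0$ to $\max_kf_k(x)$, the sum in (\ref{out}) decreases continuously and strictly from $\infty$ to $0$. Hence $F$ exists and is unique. It is found by sorting the $f_k(x)$ and solving a quadratic equation. In the exceptional case that all $f_k(x)$ vanish, we put $F_w(x)=0$ and $a_k(w,x)=0$.

\subsection{Initialization of the weights}
Let $N_D=\binom{\kappa d+D}{D}$ be the number of coefficients of each polynomial, and put
\[
K_n=n^{(D+2)N_D+1}.
\]
All coefficients are drawn uniformly from $[-n^{D+1},n^{D+1}]$, independently of each other and of the data, and are then kept fixed. The outer weights start at $w^{(0)}_k=1/K_n$.

\subsection{Learning of the weights}
Each observation is used once. For $t=1,\dots,n$ we put
\begin{equation}\label{upd}
w_k^{(t)}=w_k^{(t-1)}+a_k(w^{(t-1)},X_t)\cdot\big(Y_t-F_{w^{(t-1)}}(X_t)\big).
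\end{equation}
This is a multiplicative stochastic gradient step for the logistic loss
\[
\ell(w)=-Y_t\log F_w(X_t)-(1-Y_t)\log(1-F_w(X_t)).
\]
Indeed, if no head takes exactly the value $F$, implicit differentiation of (\ref{out}) gives
\[
w_k\frac{\partial\ell}{\partial w_k}=\frac{a_k\cdot(F-Y_t)}{\Lambda},\qquad\mbox{where}\quad\Lambda=F(1-F)\sum_{k:f_k>F}w_k\Big(\frac{f_k}{F^2}+\frac{1-f_k}{(1-F)^2}\Big).
\]
So (\ref{upd}) replaces $w_k$ by $w_k(1-\Lambda\,\partial\ell/\partial w_k)$, with the same step size $\Lambda$ for all $k$.

\subsection{Definition of the first estimate}
We average the outputs along the trajectory:
\begin{equation}\label{est}
m_n(x)=\frac1n\sum_{t=0}^{n-1}F_{w^{(t)}}(x),\qquad\eta_n=1_{\{m_n\ge1/2\}}.
\end{equation}
On texts of length at most $l$, training takes $O(nK_n(l^\kappa+\log n))$ operations.

\subsection{A second estimate with trained attention scores}\label{se2e}
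Let $p\in(0,1]$. Divide $[-1,1]^{\kappa d}$ into $M=\lceil n^{1/(2p+\kappa d)}\rceil^{\kappa d}$ congruent cubes. Let $I(x)\subseteq\{1,\dots,M\}$ index the cubes which meet $\Z(x)$. For a score vector $s\in\R^M$ define
\[
H_s(x)=\max_{v\in I(x)}s_v.
\]
For $\kappa=2$ this is the attention mechanism of Subsection \ref{se2a} with a one-hot encoding of the tokens, and $s$ is its query matrix.

Put $R=\lceil\log_2n\rceil$, $N=\lfloor n/R\rfloor$ and $\lambda=\sqrt{M/n}$, and start with $s^{(0)}=(1,\dots,1)$. Training consists of $R$ rounds, each of which uses $N$ new observations. In round $r$ the scores are written as $s^{(r-1)}-u^2$. Starting from $u^{(0)}=(1/n,\dots,1/n)$, we apply stochastic gradient descent with step size $\lambda/4$ to the loss $(H_{s^{(r-1)}-u^2}(x)-y)^2$.

Explicitly, let $(x,y)$ be the $t$-th observation of the round, and let $v$ be the smallest index in $I(x)$ at which the current score is maximal. Only the component $v$ changes:
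\begin{equation}\label{sgd}
u_v^{(t)}=u_v^{(t-1)}(1+\lambda e_t),\qquad\mbox{where}\quad e_t=s_v^{(r-1)}-(u_v^{(t-1)})^2-y.
\end{equation}
At the end of the round we keep half of the average change:
\begin{equation}\label{half}
s^{(r)}=s^{(r-1)}-\frac1{2N}\sum_{t=0}^{N-1}(u^{(t)})^2.
\end{equation}
The estimate is $\tilde m_n=H_{s^{(R)}}$, and $\tilde\eta_n=1_{\{\tilde m_n\ge1/2\}}$. Since each step changes one weight, training takes $O(nl^\kappa)$ operations.

\section{Main results}\label{se3}

\begin{theorem}\label{th1}
Suppose that $m$ follows a max-attention model of order $\kappa$ with constraint $\PP$, and that $D\ge p$ for all $(p,K)\in\PP$. Then, for $n$ sufficiently large and for every distribution of $X$, the estimate (\ref{est}) satisfies
\begin{align*}
\PROB\{\eta_n(X)\ne Y\}-L^*&\le2\,\EXP|m_n(X)-m(X)|\\
&\le c_1\max_{(p,K)\in\PP}\left\{\Big(\frac{L^*\log n}{n}\Big)^{\frac{p}{2p+K}}+\Big(\frac{\log n}{n}\Big)^{\frac{p}{p+K}}\right\}.
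\end{align*}
\end{theorem}

\begin{theorem}\label{th2}
Let $p\in(0,1]$, and suppose that $m(X)=\max_{z\in\Z(X)}g(z)$ almost surely for a $(p,C)$-smooth $g:\R^{\kappa d}\to\R$. Then, for $n$ sufficiently large and for every distribution of $X$, the estimate of Subsection \ref{se2e} satisfies
\[
\PROB\{\tilde\eta_n(X)\ne Y\}-L^*\le2\,\EXP|\tilde m_n(X)-m(X)|\le c_2(\log n)^2\,n^{-\frac{p}{2p+\kappa d}}.
\]
\end{theorem}

\begin{remark}
For $K\le\kappa d$ and large $C$ the exponent $p/(2p+K)$ cannot be improved by any classifier. Consider texts of length $\kappa$ in which the first coordinates of the tokens lie in $\kappa$ disjoint closed intervals. Multiplying the score by smooth cut-off functions of these coordinates fixes the maximizing positions. The model then contains the usual classification problem with a $p$-smooth a posteriori probability in dimension $K$, whose minimax rate is $n^{-p/(2p+K)}$ (Yang (1999)). So searching for the relevant tokens in an arbitrarily long text, and doing so by gradient steps, costs at most a logarithmic factor.
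\end{remark}

\begin{remark}
The first estimate needs no knowledge of $\PP$, the matrices $A_r$ or $L^*$, apart from the bound $D$ on the smoothness. Its heads are random, and the degree of the polynomial $K_n$ depends on $d$, $\kappa$ and $D$. The size stays polynomial because a head has to guess only one local piece of $g$. Which pieces belong together is learned. The second estimate requires $p\le1$, but it is deterministic, has fewer than $n$ weights, and learns all of them.
\end{remark}

We turn to the lower bounds. A \emph{statistical query algorithm with budget $Q$} (cf.\ Kearns (1998)) adaptively chooses $Q$ functions $\varphi:\X\times\{0,1\}\to[-1,1]$. For each of them it receives a number within $1/Q$ of $\EXP\varphi(X,Y)$, and it then returns a classifier. It may be randomized. This covers gradient methods which see bounded expected gradients up to a small error.

\begin{theorem}\label{th3}
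Let $d=\kappa=1$, $p>0$ and $C\ge1$.

\noindent\textbf{a)} Let $K_n\ge2$ and $\beta_n\ge1$, and let $f_1,\dots,f_{K_n}:\X\to[-\beta_n,\beta_n]$ be random functions with any fixed joint law. There is a distribution of $(X,Y)$ with $m(x)=\max_jg(x_j)$ for a $(p,C)$-smooth $g$ such that
\[
\EXP\inf_{w:\sum_k|w_k|\le1}\int\left|\frac1{1+\exp(-\sum_kw_kf_k(x))}-m(x)\right|\PROB_X(dx)\ge\frac{c_3}{\beta_n(\log(K_n\beta_n))^{4p}}.
\]

\noindent\textbf{b)} Let $Q$ be sufficiently large. For every statistical query algorithm with budget $Q$ there are $(p,C)$-smooth functions $s,g:\R\to\R$, a distribution of $(X,Y)$ with
\begin{equation}\label{select}
m(x)=g(x_{j^*}),\qquad j^*\in\arg\max_js(x_j),
\end{equation}
and admissible answers to the queries such that the resulting classifier $\eta$ satisfies
\[
\PROB\{\eta(X)\ne Y\}-L^*\ge\exp\Big(-c_4\sqrt{\log Q\cdot\log\log Q}\Big).
\]
\end{theorem}

\begin{remark}
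With $\beta_n=c\log n$, part a) applies to the estimate of Kohler and Krzy\.zak (2023) with the inner weights left at their initial values, for which their theorem also holds. To estimate $m$ at any polynomial rate uniformly in the length, it needs $K_n\ge\exp(n^c)$, however the outer weights are chosen. So the nonlinearity of the output layer (\ref{out}) is essential in Theorem \ref{th1}. Part a) concerns the estimation of $m$, and not the misclassification probability.
\end{remark}

\begin{remark}
If $g$ is a nondecreasing function of $s$, then (\ref{select}) reduces to $m(x)=\max_jg(x_j)$, and Theorem \ref{th1} applies. Without this monotonicity, a budget $Q=n^c$ leaves an error $n^{-o(1)}$. The obstacle is not a lack of data. The proof uses a finite family of distributions whose cardinality has a logarithm of order at most $(\log n)^5$. Choosing among their Bayes classifiers by empirical risk minimization gives an error $O((\log n)^{5/2}n^{-1/2})$.
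\end{remark}

\section{A general result}\label{se4}

The analysis of (\ref{upd}) does not use the form of the heads. The next theorem shows that the estimate competes with the maximum of any set of heads which lie below $m$. There are exponentially many such sets, but only $K_n$ weights are stored.

\begin{theorem}\label{th4}
Let $n\ge2$, let $\X$ be any measurable space, and let $f_1,\dots,f_{K_n}:\X\to[0,1-1/n]$ be fixed measurable functions. Define $m_n$ by (\ref{out}), (\ref{upd}) and (\ref{est}), with $w_k^{(0)}=1/K_n$. Let $S\subseteq\{1,\dots,K_n\}$ be a nonempty set such that $f_k(X)\le m(X)$ almost surely for all $k\in S$, and put
\[
\alpha=\EXP\Big\{m(X)-\max_{k\in S}f_k(X)\Big\},\qquad\rho=\frac{|S|\log(K_n(n+1))}{n}.
\]
Then
\[
\EXP|m_n(X)-m(X)|\le3\alpha+3\sqrt{L^*\rho}+7\rho.
\]
\end{theorem}

\noindent\textbf{Proof.} Write $F_t=F_{w^{(t-1)}}(X_t)$ and $f_S=\max_{k\in S}f_k$. For $0<b<a<1$ let
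\begin{equation}\label{kl}
\kl_+(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}=\int_b^a\frac{a-t}{t(1-t)}\,dt,
\end{equation}
and let $\kl_+(a,b)=0$ for $a\le b$.

\step{Step 1: The output is not too large on average.}
If $f_k(X_t)\le F_t$, then $w_k$ does not change in step $t$. Otherwise (\ref{upd}) gives
\begin{equation}\label{ratio}
\frac{w_k^{(t)}}{w_k^{(t-1)}}=\frac{f_k(X_t)}{F_t}\quad\mbox{if }Y_t=1,\qquad\frac{w_k^{(t)}}{w_k^{(t-1)}}=\frac{1-f_k(X_t)}{1-F_t}\quad\mbox{if }Y_t=0.
\end{equation}
Both ratios are at least $1/n$, so the weights remain positive. By (\ref{out}), the sum of the weights changes by $Y_t-F_t$ if $F_t>0$. If $F_t=0$, it changes by $0\le Y_t-F_t$. Therefore
\[
0<\sum_kw_k^{(n)}\le1+\sum_{t=1}^n(Y_t-F_t).
\]
The same holds at all earlier times. It follows that all weights are at most $n+1$, and that
\begin{equation}\label{mean}
\sum_{t=1}^n\EXP\{F_t-m(X_t)\}\le1.
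\end{equation}

\step{Step 2: The output is rarely far below a head in $S$.}
Let $k\in S$. Condition on the first $t-1$ observations and on $X_t$, and suppose that $f_k(X_t)>F_t$. By (\ref{ratio}), the conditional expectation of $\log(w_k^{(t)}/w_k^{(t-1)})$ is
\[
m(X_t)\log\frac{f_k(X_t)}{F_t}+(1-m(X_t))\log\frac{1-f_k(X_t)}{1-F_t}.
\]
The first logarithm is positive and the second is negative. Since $m(X_t)\ge f_k(X_t)$, the expression is at least $\kl_+(f_k(X_t),F_t)$. This lower bound also holds if $f_k(X_t)\le F_t$, since then both sides vanish. Summing over $t$ and using Step 1 we obtain
\[
\sum_{t=1}^n\EXP\,\kl_+(f_k(X_t),F_t)\le\EXP\log\frac{w_k^{(n)}}{w_k^{(0)}}\le\log(K_n(n+1)).
\]
At every point $f_S$ coincides with some $f_k$, $k\in S$, and $\kl_+\ge0$. Summing over $S$ therefore gives
\begin{equation}\label{under}
\frac1n\sum_{t=1}^n\EXP\,\kl_+(f_S(X_t),F_t)\le\rho.
\end{equation}

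\step{Step 3: Conclusion.}
Put $\Delta_t=(f_S(X_t)-F_t)_+$ and $\Delta=\frac1n\sum_t\EXP\Delta_t$. In the integral in (\ref{kl}) we have $t(1-t)\le\min\{a,1-b\}$, so $(a-b)^2\le2\,\kl_+(a,b)\min\{a,1-b\}$. Moreover, with all functions evaluated at $X_t$,
\[
\min\{f_S,1-F_t\}\le\min\{m,1-m\}+(m-f_S)+\Delta_t.
\]
For $m\le1/2$ this follows from $f_S\le m$. For $m>1/2$ it follows from $1-F_t=(1-m)+(m-f_S)+(f_S-F_t)$. The Cauchy--Schwarz inequality and (\ref{under}) now give $\Delta^2\le2\rho(L^*+\alpha+\Delta)$, whence
\[
\Delta\le\sqrt{2\rho(L^*+\alpha)}+2\rho\le\sqrt{2L^*\rho}+\frac\alpha2+3\rho.
\]
Since $X_t$ is independent of $w^{(t-1)}$, the triangle inequality, (\ref{key}) and (\ref{mean}) yield
\[
\EXP|m_n(X)-m(X)|\le\frac1n\sum_{t=1}^n\EXP|F_t-m(X_t)|\le\frac1n+2\alpha+2\Delta.
\]
The assertion follows because $1/n\le\rho$. \hfill$\Box$

\section{Proofs of the main results}\label{se5}

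The first inequality in Theorems \ref{th1} and \ref{th2} is (\ref{plug}).

\subsection{Proof of Theorem \ref{th1}}
Put $\gamma=\max_{(p,K)\in\PP}K/p$ and
\[
\epsilon=\max\left\{\Big(\frac{L^*\log n}{n}\Big)^{\frac1{2+\gamma}},\Big(\frac{\log n}{n}\Big)^{\frac1{1+\gamma}}\right\}.
\]
It suffices to show $\EXP|m_n(X)-m(X)|\le c\epsilon$.

\step{Step 1: Approximation from below.}
For $n\ge3$ we have $n^{-1/(1+\gamma)}\le\epsilon\le1$. Hence $\epsilon\ge1/n$, $\epsilon^{-\gamma}\le n$, and $\epsilon^{1/p}\ge n^{-1/(p+K)}\ge1/n$ for all $(p,K)\in\PP$. Lemma \ref{le1} provides $J\le c\epsilon^{-\gamma}$ polynomials $P_1^*,\dots,P_J^*$ of degree at most $D$, with coefficients bounded by $cn^D$, such that
\[
g-c\epsilon\le\max_iP_i^*\le g\qquad\mbox{on }[-1,1]^{\kappa d}.
\]

\step{Step 2: Every piece is present at initialization.}
Say that head $k$ matches $i$ if each coefficient of $P_k$ is within $1/n$ of the corresponding coefficient of $P_i^*-N_D/n$. In this case $P_i^*-2N_D/n\le P_k\le P_i^*$ on $[-1,1]^{\kappa d}$. For large $n$ a given head matches $i$ with probability $n^{-(D+2)N_D}=n/K_n$. So, outside an event of probability at most $Je^{-n}\le cne^{-n}$, every $i$ is matched by some head. Let $S$ contain one such head for each $i$. Since $0\le m\le1$, (\ref{model}) and (\ref{head}) give, $\PROB_X$-almost everywhere,
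\[
m-c\epsilon-\frac{2N_D+1}{n}\le\max_{k\in S}f_k\le m.
\]

\step{Step 3: Application of Theorem \ref{th4}.}
Condition on heads for which such a set $S$ exists. Then $\alpha\le c\epsilon$, and $\log K_n\le c\log n$ gives $\rho\le c\epsilon^{-\gamma}(\log n)/n$. By the choice of $\epsilon$ we have $\rho\le c\epsilon$ and $L^*\rho\le c\epsilon^2$. So Theorem \ref{th4} bounds the conditional error by $c\epsilon$. On the exceptional event the error is at most one, and $ne^{-n}\le c\epsilon$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
We have $\lambda\le cn^{-p/(2p+\kappa d)}$. Let $n$ be so large that $M\le n$, $N\ge n/(2R)$, $\lambda\le1/4$, $Rn^{-2}\le1/4$ and $e^{8R\lambda}\le2$. Let $\sigma_v$ be the infimum of $\min\{g,1\}$ over the cube with index $v$. By H\"older continuity, for $\PROB_X$-almost all $x$,
\begin{equation}\label{sig}
\max_{v\in I(x)}\sigma_v\le m(x)\le\max_{v\in I(x)}\sigma_v+\omega,\qquad\mbox{where }\omega=cn^{-p/(2p+\kappa d)}.
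\end{equation}

\step{Step 1: The iterates are bounded.}
Consider a round which starts with scores $s$. Scores never exceed one. By (\ref{sgd}), a positive weight $u_v$ can increase only if $u_v^2<s_v$. After such a step $u_v^2\le s_v(1+\lambda)^2\le s_v+3\lambda$. Consequently
\[
s_v-u_v^2\ge\min\{s_v-n^{-2},-3\lambda\}.
\]
By (\ref{half}), the next round starts from a convex combination of $s$ and the vectors $s-(u^{(t)})^2$. Induction over all steps shows that the scores in round $r$ are at least $-3\lambda-rn^{-2}\ge-1$, and that
\[
-2\le e_t\le1,\qquad0<u_v^{(t)}\le2.
\]

\step{Step 2: The mean excess of the output is halved in every round.}
Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, in every round
\[
\lambda\sum_{t=1}^Ne_t-4\lambda^2N\le\sum_{t=1}^N\log(1+\lambda e_t)=\sum_{v=1}^M\log\frac{u_v^{(N)}}{u_v^{(0)}}\le M\log(2n).
\]
With $M=\lambda^2n$ this gives
\begin{equation}\label{delta}
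\frac1N\sum_{t=1}^Ne_t\le\delta,\qquad\mbox{where }\delta=2R\lambda\log(2n)+4\lambda.
\end{equation}
Each observation is independent of the weights to which it is applied. So in round $r$ we have $\EXP e_t=\EXP\{H_{s^{(r-1)}-(u^{(t-1)})^2}(X)-m(X)\}$. The map $s\mapsto H_s(x)$ is convex, hence
\[
H_{s^{(r)}}\le\frac12H_{s^{(r-1)}}+\frac1{2N}\sum_{t=0}^{N-1}H_{s^{(r-1)}-(u^{(t)})^2}.
\]
By (\ref{delta}), the numbers $b_r=\EXP\{H_{s^{(r)}}(X)-m(X)\}$ therefore satisfy $b_r\le(b_{r-1}+\delta)/2$. As $b_0\le1$, we get
\begin{equation}\label{bR}
b_R\le\frac1n+\delta.
\end{equation}

\step{Step 3: No score falls far below its target.}
Fix a round and an index $v$. Condition on the earlier rounds, and let $s$ be the scores at the start of this round. Put
\[
\theta=(s_v-\sigma_v)_++R\lambda,\qquad Z_t=\Big(\frac{(u_v^{(t)})^2}{\theta}\Big)^{4R}.
\]
Then $Z_0\le1$. Condition in addition on the first $t-1$ observations of the round and on the $t$-th text $x$. This determines whether $v$ is updated. If it is not, then $Z_t=Z_{t-1}$. If it is, then $v\in I(x)$ and $Z_t\le Z_{t-1}\exp(8R\lambda e_t)$, and there are two cases.
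\begin{itemize}
\item If $Z_{t-1}\le1$, then $Z_t\le e^{8R\lambda}\le2$.
\item If $Z_{t-1}>1$, then by (\ref{sig}) the conditional mean of $e_t$ is
\[
s_v-(u_v^{(t-1)})^2-m(x)\le s_v-\theta-\sigma_v\le-R\lambda.
\]
Conditionally, $e_t$ lies in an interval of length one. By Hoeffding's lemma the conditional mean of $\exp(8R\lambda e_t)$ is at most $\exp(-8R^2\lambda^2+(8R\lambda)^2/8)=1$.
\end{itemize}
In all cases the conditional mean of $Z_t$ is at most $Z_{t-1}+2$. So $\EXP Z_t\le2n$ for $t<N$, and Markov's inequality gives
\[
\PROB\{(u_v^{(t)})^2>2\theta\}\le2n\cdot2^{-4R}\le2n^{-3}.
\]
There are at most $n^2$ triples $(r,t,v)$. Hence, with probability at least $1-2/n$, none of these events occurs. In that case (\ref{half}) gives
\[
s_v^{(r)}\ge s_v^{(r-1)}-(s_v^{(r-1)}-\sigma_v)_+-R\lambda=\min\{s_v^{(r-1)},\sigma_v\}-R\lambda
\]
for all $r$ and $v$. Since $s_v^{(0)}=1\ge\sigma_v$, it follows that $s_v^{(R)}\ge\sigma_v-R^2\lambda$ for all $v$.

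\step{Step 4: Conclusion.}
By Step 1 we always have $m-\tilde m_n\le2$. So Step 3 and (\ref{sig}) give $\EXP(m(X)-\tilde m_n(X))_+\le\omega+R^2\lambda+4/n$. By (\ref{key}) and (\ref{bR}),
\[
\EXP|\tilde m_n(X)-m(X)|\le\frac9n+\delta+2\omega+2R^2\lambda\le c(\log n)^2n^{-p/(2p+\kappa d)}.
\]
\hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
Both parts use the words $0,1/V,2/V,\dots,1$ for some $V\in\N$. We identify $z\in\{0,1\}^V$ with the text $(0,z_1/V,2z_2/V,\dots,Vz_V/V)$. This text contains the word $0$, and it contains the word $i/V$ exactly when $z_i=1$.

Let $\zeta$ be an infinitely differentiable function with support in $(-1/2,1/2)$ and $\zeta(0)=1$. Put $\epsilon=c_0V^{-p}$. If $c_0\le1/5$ is small enough, then for all $y_0,\dots,y_V\in[-1,1]$ the function
\begin{equation}\label{bump}
t\mapsto\frac12+\epsilon\sum_{i=0}^Vy_i\,\zeta(Vt-i)
\end{equation}
is $(p,C)$-smooth. It takes the value $1/2+\epsilon y_i$ at the word $i/V$.

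For a set $T$ of coordinates let $\chi_T(z)=\prod_{i\in T}(-1)^{z_i}$. For a signed measure $\nu$ on $\{0,1\}^J$ let $\hat\nu(T)=\sum_z\nu(z)\chi_T(z)$. For an injection $\pi:\{1,\dots,J\}\to\{1,\dots,V\}$ and $z\in\{0,1\}^V$ let
\[
z_\pi=(z_{\pi(1)},\dots,z_{\pi(J)}),\qquad\nu_\pi(z)=2^{J-V}\nu(z_\pi).
\]
Thus $\nu_\pi$ places $\nu$ on the coordinates selected by $\pi$ and is uniform on the others. Below, $\pi$ is chosen uniformly at random, independently of everything else.

\medskip\noindent\textbf{Proof of a).}
For $q\in\N$ put $b=4q^2+1$ and $V=4b^2$. Choose the smallest $q$ for which $K_n\beta_n2^{-q}\le\epsilon$. Then $q\le c\log(K_n\beta_n)$, and so $\epsilon\ge c(\log(K_n\beta_n))^{-4p}$.

Take the function $o$ and the signed measure $\nu$ on $\{0,1\}^b$ from Lemma \ref{le3} a), and let $X$ have the distribution $|\nu|_\pi$. Define $g$ by (\ref{bump}), with $y_i=1$ on the range of $\pi$ and $y_i=-1$ elsewhere. Then $m(z)=1/2+\epsilon\,o(z_\pi)$. The log-odds are
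\[
f^*(z)=\epsilon'o(z_\pi),\qquad\mbox{where }\epsilon'=\log\frac{1+2\epsilon}{1-2\epsilon}\in[4\epsilon,1].
\]
For $f=\sum_kw_kf_k$ with $\sum_k|w_k|\le1$ we have
\[
\int|f^*-f|\,d\PROB_X\ge\int(f^*-f)\,d\nu_\pi\ge2\epsilon-\sum_{k=1}^{K_n}\Big|\int f_k\,d\nu_\pi\Big|.
\]
The right-hand side does not depend on $w$. By Lemma \ref{le4} with $\delta=0$, its expectation is at least $2\epsilon-K_n\beta_n2^{-q}\ge\epsilon$.

The logistic function is increasing, and its derivative is at least $1/10$ on $[-2,2]$. Since $|f^*|\le1$ and $|f-f^*|\le2\beta_n$, we get
\[
\Big|\frac1{1+e^{-f}}-m\Big|\ge\frac{\min\{|f-f^*|,1\}}{10}\ge\frac{|f-f^*|}{20\beta_n}.
\]
So the asserted bound holds on average over $\pi$, and hence for some $\pi$. \hfill$\Box$

\medskip\noindent\textbf{Proof of b).}
Put $V=\lceil\exp(20\sqrt{\log Q\log\log Q})\rceil$ and
\[
q=\Big\lfloor\frac{\log V}{20\log\log V}\Big\rfloor,\quad b=4q^2+1,\quad B=\lceil q\log_2V\rceil,\quad h=\Big\lfloor\frac{\log_2V}{2}\Big\rfloor,\quad J=h+bB.
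\]
For large $Q$ we have
\begin{equation}\label{par}
Q\le V^{q/10},\qquad J\le(\log V)^4\le V^{1/4},\qquad(h+1)^q(bB+1)^q\le(\log V)^{5q}\le V^{1/4}.
\end{equation}

\step{Step 1: A distribution whose moments of low order carry almost no information.}
Take the function $f$ and the distribution $\mu$ on $\{0,1\}^{bB}$ from Lemma \ref{le3} b). On $\{0,1\}^h$ define
\[
\xi(u)=\frac{2^{-h}}{1-\vartheta}\sum_{|U|>q}\chi_U(u),\qquad\mbox{where }\vartheta=2^{-h}\sum_{j=0}^q\binom hj.
\]
Then $\xi(0)=1$, and $\xi$ is orthogonal to all $\chi_U$ with $|U|\le q$. For $u\ne0$ the sum of all $\chi_U(u)$ vanishes, so $|\xi(u)|\le\vartheta/(1-\vartheta)$. By (\ref{par}) and $2^h\ge\sqrt V/2$, this is at most $(bB+1)^{-q}$. The number of sets $T\subseteq\{1,\dots,bB\}$ with $|T|\le q$ is at most $(bB+1)^q$. Therefore
\[
\psi(0,v)=2^{-h}\mu(v),\qquad\psi(u,v)=2^{-J}\Big(1+\xi(u)\sum_{1\le|T|\le q}\hat\mu(T)\chi_T(v)\Big)\quad(u\ne0)
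\]
defines a probability distribution on $\{0,1\}^h\times\{0,1\}^{bB}$, under which $u$ is uniform. For $1\le|T|\le q$ and every $u$, the conditional mean of $\chi_T(v)$ given $u$ is $\xi(u)\hat\mu(T)$. By the orthogonality of $\xi$, all coefficients $\hat\psi$ of orders $1,\dots,q$ vanish.

Put $G(u,v)=1_{\{u=0\}}f(v)$, and consider the signed measures
\[
\nu^0=\psi-2^{-J},\qquad\nu^1=2\epsilon\,G\psi.
\]
All their coefficients are bounded by one. Those of order at most $q$ vanish for $\nu^0$. For $\nu^1$ they are bounded by $2^{-B}\le V^{-q}$, by Lemma \ref{le3} b).

\step{Step 2: This distribution comes from one attention head.}
Under $\PROB_\pi$ let $X$ have the distribution $\psi_\pi$, and let $m(z)=1/2+\epsilon\,G(z_\pi)$. Assign a rank and a value to every word as follows.
\begin{itemize}
\item The $h$ words corresponding to $u$ get rank $B+1$ and value $0$.
\item The words corresponding to block $i$ of $v$ get rank $i$ and value $(-1)^i$.
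\item All other words, including the word $0$, get rank $0$ and value $1$.
\end{itemize}
Define $s$ by (\ref{bump}) from the ranks divided by $B+1$, and define $g$ by (\ref{bump}) from the values. Then (\ref{select}) holds for every choice of the maximizer $j^*$. The Bayes risk is
\[
L^*=\frac12-\epsilon2^{-h}\le\frac12-c_0V^{-p-1/2}.
\]

\step{Step 3: Queries do not detect it.}
Let $\PROB_0$ be the uniform distribution on $\{0,1\}^V\times\{0,1\}$. Write a query as $\varphi(z,y)=\varphi_0(z)+(2y-1)\varphi_1(z)$, where $|\varphi_0|,|\varphi_1|\le1$. Then
\[
\int\varphi\,d\PROB_\pi-\int\varphi\,d\PROB_0=\int\varphi_0\,d\nu^0_\pi+\int\varphi_1\,d\nu^1_\pi.
\]
By Lemma \ref{le4} and (\ref{par}), the mean over $\pi$ of the absolute value of this difference is at most $2V^{-q}+4V^{-(q+1)/4}\le V^{-q/4}$.

Run the algorithm with the answers $\int\varphi\,d\PROB_0$. Its queries and its output $\eta$ are then independent of $\pi$. Add $1_{\{\eta(z)\ne y\}}$ as a last query, and put $\tau=V^{-q/10}\le1/Q$. By Markov's inequality, the probability that one of the $Q+1$ differences exceeds $\tau$ in absolute value is at most $2V^{-q/20}\le1/2$. So there is a $\pi$ for which all differences are at most $\tau$ with probability at least $1/2$ over the randomness of the algorithm.

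For this $\pi$, answer each query by $\int\varphi\,d\PROB_0$ if this is admissible, and by the true expectation otherwise. With probability at least $1/2$ the algorithm runs as above and returns a classifier with risk at least $1/2-\tau$. Since $q\to\infty$ as $Q\to\infty$, we conclude that
\[
\PROB\{\eta(X)\ne Y\}-L^*\ge\frac12\big(c_0V^{-p-1/2}-\tau\big)\ge\frac{c_0}4V^{-p-1/2}.
\]
The definition of $V$ gives the assertion. \hfill$\Box$

\appendix
\section{Supplementary material}

\subsection{Approximation from below}

\begin{lemma}\label{le1}
Let $g$ be as in Definition \ref{de2}, and let $\gamma=\max_rK_r/p_r$. Let $D\ge\max_rp_r$ be an even integer, and let $\epsilon\in(0,1]$ satisfy $\epsilon^{1/p_r}\ge1/n$ for all $r$. There are at most $c\epsilon^{-\gamma}$ polynomials $P_i^*$ of degree at most $D$, with coefficients bounded by $cn^D$, such that $g-c\epsilon\le\max_iP_i^*\le g$ on $[-1,1]^{\kappa d}$.
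\end{lemma}

\noindent\textbf{Proof.} It suffices to treat one term $g_r(A_rz)$ and to take the union of the resulting families. Write $p=p_r$, $K=K_r$ and $\delta=\epsilon^{1/p}$. Let $T_a$ be the Taylor polynomial of $g_r$ at $a\in\R^K$ of degree $\lceil p\rceil-1$. By Taylor's theorem, $|g_r(u)-T_a(u)|\le c_5\|u-a\|^p$ for all $u\in\R^K$. Distinguishing the cases $\|u-a\|\le\delta$ and $\|u-a\|>\delta$, we see that
\[
\|u-a\|^p\le\delta^p+\delta^{p-D}\|u-a\|^D.
\]
Since $D$ is even,
\[
P_a(u)=T_a(u)-c_5\big(\delta^p+\delta^{p-D}\|u-a\|^D\big)
\]
is a polynomial of degree at most $D$. It satisfies $P_a\le g_r$ everywhere, and $P_a(u)\ge g_r(u)-3c_5\epsilon$ if $\|u-a\|\le\delta$.

The cube $[-C\kappa d,C\kappa d]^K$ contains $A_r[-1,1]^{\kappa d}$. It is covered by at most $c\delta^{-K}\le c\epsilon^{-\gamma}$ balls of radius $\delta$ with centres $a$ in the cube. The corresponding polynomials $z\mapsto P_a(A_rz)$ give the required approximation. The bound on their coefficients follows from $\delta^{p-D}\le n^D$ and the boundedness of $a$, of $A_r$ and of the derivatives of $g_r$. \hfill$\Box$

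\subsection{Polynomials on the discrete cube}
The next two lemmas are versions of results of Nisan and Szegedy (1994) and Beigel (1994). We include the short proofs. The polynomials of degree at most $q$ on a discrete cube are the linear combinations of the $\chi_T$ with $|T|\le q$.

\begin{lemma}\label{le2}
Let $P$ be a polynomial of degree at most $q$ on $\{0,1\}^b$, and let $\mathbf e_1,\dots,\mathbf e_b$ be the unit vectors. Then
\[
\Big|\sum_{i=1}^b\big(P(\mathbf e_i)-P(0)\big)\Big|\le2q^2\max_z|P(z)|.
\]
\end{lemma}

\noindent\textbf{Proof.} Let $\bar P(t)$ be the mean of $P$ when the coordinates are independent and equal to one with probability $t$. Then $\bar P$ is a polynomial of degree at most $q$ which is bounded by $\max|P|$ on $[0,1]$, and the sum above equals $\bar P'(0)$. A.\,A.\ Markov's inequality for polynomials states that $|\bar P'|\le2q^2\max_{[0,1]}|\bar P|$ on $[0,1]$. \hfill$\Box$

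\begin{lemma}\label{le3}
Let $q,B\in\N$ and $b=4q^2+1$.

\noindent\textbf{a)} On $\{0,1\}^b$ let $o(0)=-1$ and $o(z)=1$ for $z\ne0$. There is a signed measure $\nu$ with $\sum_z|\nu(z)|=1$, $\sum_z\nu(z)o(z)\ge1/2$ and $\hat\nu(T)=0$ for all $|T|\le q$.

\noindent\textbf{b)} Split $v\in\{0,1\}^{bB}$ into $B$ blocks of length $b$. Let $f(v)=(-1)^i$, where $i$ is the index of the last nonzero block, and $i=0$ if $v=0$. There is a probability distribution $\mu$ such that
\[
\Big|\sum_v\mu(v)f(v)\chi_T(v)\Big|\le2^{-B}\qquad\mbox{for all }|T|\le q.
\]
\end{lemma}

\noindent\textbf{Proof.} \textbf{a)} If $P$ has degree at most $q$ and $\max|P-o|\le1/2$, then $P(\mathbf e_i)-P(0)\ge1$ for all $i$ and $\max|P|\le3/2$. Lemma \ref{le2} gives $b\le3q^2$, which is false. So the distance of $o$ from these polynomials in the supremum norm exceeds $1/2$. The duality between $\ell_\infty$ and $\ell_1$ provides $\nu$.

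\textbf{b)} Let $P$ have degree at most $q$, and suppose that $fP\ge\delta>0$ everywhere. We claim that for each $i=0,\dots,B$ there is a point $v$ supported on the first $i$ blocks with $(-1)^iP(v)\ge2^i\delta$. For $i=0$ take $v=0$. Given such a point for some $i<B$, put $A=(-1)^iP(v)$. Let $\tilde P(y)$ be the value of $(-1)^iP$ at the point obtained from $v$ by inserting $y\in\{0,1\}^b$ in block $i+1$. Then $\tilde P(0)=A$ and $\tilde P(y)<0$ for $y\ne0$. Lemma \ref{le2} gives $\max|\tilde P|\ge bA/(2q^2)>2A$. Hence $\tilde P(y)<-2A$ for some $y\ne0$, which proves the claim.

It follows that $\min_vf(v)P(v)\le2^{-B}$ whenever $\max|P|\le1$. This holds in particular for every $P$ in the convex hull of the functions $\pm\chi_T$ with $|T|\le q$. The minimax theorem provides $\mu$. \hfill$\Box$

\subsection{A random embedding}

\begin{lemma}\label{le4}
Let $V\ge4J^2$. Let $\nu$ be a signed measure on $\{0,1\}^J$ with $|\hat\nu(T)|\le1$ for all $T$ and $|\hat\nu(T)|\le\delta$ for $|T|\le q$. Let $\pi$ be a uniformly distributed injection from $\{1,\dots,J\}$ to $\{1,\dots,V\}$. Then every $\varphi:\{0,1\}^V\to[-1,1]$ satisfies
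\[
\EXP\Big|\int\varphi\,d\nu_\pi\Big|\le2\delta+2\Big(\frac J{\sqrt V}\Big)^{q+1}.
\]
\end{lemma}

\noindent\textbf{Proof.} Expand $\varphi=\sum_U\varphi_U\chi_U$. By Parseval's identity $\sum_U\varphi_U^2\le1$. Since $\nu_\pi$ is uniform outside the range of $\pi$,
\[
\int\varphi\,d\nu_\pi=\sum_{T\subseteq\{1,\dots,J\}}\hat\nu(T)\,\varphi_{\pi(T)}.
\]
If $|T|=j$, then $\pi(T)$ is uniformly distributed on the sets of size $j$, and so $\EXP|\varphi_{\pi(T)}|\le\binom Vj^{-1/2}$. Using $\binom Jj\le J^j$ and $\binom Jj/\binom Vj\le(J/V)^j$, we obtain
\[
\sum_{|T|=j}\EXP|\varphi_{\pi(T)}|\le\binom Jj\binom Vj^{-1/2}\le\Big(\frac J{\sqrt V}\Big)^j.
\]
Now sum separately over $j\le q$ and $j>q$, and use $J/\sqrt V\le1/2$. \hfill$\Box$

\end{document}
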